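# Asynchronous iterations with flexible communication: a universal bound on the gain for symmetric M-matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

In an asynchronous inner/outer iteration, flexible communication lets a processor read the unfinished inner iterates of the others. We ask how much this can accelerate the iteration when the schedule, including the numbers of inner steps, is kept the same. We consider linear systems with a nonsingular M-matrix, non-overlapping blocks, inner M-splittings and messages that arrive in order.

If the matrix is symmetric, the rate of convergence grows by a factor of at most 97, whatever the matrix, the number of processors, their speeds, the delays and the inner iteration counts. With constant sweep times, fixed inner loops and no latency, the factor is at most 5. If moreover the sweep times are equal, it is at most 3, and this value is attained. Without symmetry the gain is unbounded, already for two processors.

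*MSC:* 65F10; 65Y05

*Keywords:* Asynchronous iterations; Flexible communication; Two-stage methods; M-matrices; Rate of convergence

## 1. Introduction

A processor in a classical asynchronous inner/outer iteration never waits, but it releases a result only when its inner loop is finished. Until then the other processors use its previous result, although a better approximation already exists. Flexible communication [7,10,12] makes the intermediate values available. El Baz, Frommer and Spiteri [6] formulate the two methods side by side, as their Algorithms 3 and 4, and study convergence for contracting operators and for linear systems with an M-matrix. Gains observed in practice are surveyed in [5].

To our knowledge, it has not been asked how large the gain can be. Comparison theorems for monotone iterations, such as those in [2,8], say that fresher data help, but do not limit how much. The rate estimates in [1,3,9] bound the error from above under assumptions on the delays. Limiting the gain requires a *lower* bound for the flexible error in terms of the actual classical error.

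The closest result we know is due to Varga [14]. For a symmetric nonnegative Jacobi matrix $J$ with $\rho(J)<1$, no ordering gives the Gauss–Seidel matrix a spectral radius below $\rho(J)^2$. This concerns two stationary point methods which relax every unknown once per cycle. An asynchronous schedule need have neither cycles nor an iteration matrix, and one inner loop may outlast any number of loops on other processors.

Our main result is that symmetry limits the gain nevertheless. Consider a symmetric nonsingular M-matrix, non-overlapping blocks, inner M-splittings, messages that arrive in order, and a start from a supersolution. At every stage of every schedule, the relative errors in the energy norm then satisfy

$$\varepsilon_{\rm classical}\le 5\,\varepsilon_{\rm flexible}^{1/97}.$$

The proof runs the adjoint of the classical iteration against the flexible iteration and localizes energy estimates to the level sets of their ratio. Truncation at a sequence of levels is an idea from De Giorgi's regularity theory [4], and least majorants are a standard tool of potential theory.

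Section 2 describes the models and Section 3 proves the main result. Section 4 gives the constants 5 and 3 for processors of constant speed and shows that symmetry cannot be dropped.

## 2. Computational and mathematical models

We solve $Ax=c$, where $A\in\mathbb R^{n\times n}$ is a nonsingular M-matrix partitioned into $b$ non-overlapping blocks. Write $A=D-N$ with $D=\operatorname{diag}(A_{11},\dots,A_{bb})$, so that $N\ge0$.

We write $x_i$ for a block and $x(p)$ for an entry of $x$, and identify a block with its extension by zero. Inequalities, the minimum $x\wedge y$ and the positive part $x_+$ are entrywise, and $x\cdot y=x^Ty$.

**Algorithm 1.** (Pseudocode for processor $P_i$; initially $y_i=x_i$.)

```
repeat
  for j ≠ i
    read z_j from P_j      (classical: x_j;  flexible: y_j)
  for each inner step, with a splitting A_ii = B − C
    y_i ← B^{-1}(C y_i + c_i − Σ_{j≠i} A_ij z_j)
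  set x_i = y_i
```

One pass through the outer loop is a *sweep*. We list the sweeps of all processors in the order in which their inner loops begin. We then number the inner steps $k=1,2,\dots$ along this list, so that each sweep is an interval of steps.

Step $k$ acts on block $i(k)$ with an *M-splitting* $A_{ii}=B_k-C_k$, which means that $B_k$ is a nonsingular M-matrix and $C_k\ge0$. This is narrower than the weak regularity assumed in [6]. It covers Jacobi steps, Gauss–Seidel steps and exact solves, and $B_k$ need not be symmetric.

For $j\ne i(k)$, the data used in step $k$ reflect the state of $P_j$ at some earlier instant. Let $s_j(k)$ be the last step of the last sweep that $P_j$ had *finished* at that instant. Let $t_j(k)$ be the last step of the last sweep it had *begun*. A label is $0$ if there is no such sweep. Thus $s_j(k)\le t_j(k)<k$, and we assume:

* **(S1)** The labels are constant within a sweep and nondecreasing along the steps of each block.
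* **(S2)** At most one sweep of block $j$ lies in $(s_j(k),t_j(k)]$.

Condition (S1) says that messages arrive in order, and (S2) that a processor performs one sweep at a time. The sweeps, splittings and labels form the *schedule*. No bound on the delays is assumed.

For a sequence of vectors $g^k$, let $g^{s(k)}$ have the blocks $g_j^{s_j(k)}$, and define $g^{t(k)}$ likewise. Block $i(k)$ of these vectors plays no role; we give it the label $0$. All our error sequences start from the same vector $u$, change only block $i=i(k)$ in step $k$, and obey

$$B_kg_i^k=C_kg_i^{k-1}+(Nz^k)_i. \tag{1}$$

* The *classical* errors $e^k$ use $z^k=e^{s(k)}$.
* The *flexible* errors $\tilde e^k$ take each entry of $z_j^k$ from some $\tilde e^{\,l}$ with $s_j(k)\le l\le t_j(k)$. The index $l$ may depend on the entry, so partial updates are included.
* The extreme flexible errors $f^k$ use $z^k=f^{t(k)}$.

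Let $\mathcal S=\{x:Ax\ge0\}$ be the cone of supersolutions. Its elements are nonnegative. The following monotonicity property is of a familiar type; compare [2,12].

**Lemma 1.** *If $u\in\mathcal S$, then $e^k$ and $f^k$ are nonincreasing sequences in $\mathcal S$, we have $f^k\le\tilde e^k\le e^k$, and*

$$A_{ii}f_i^k\ge(Nf^{t(k)})_i,\qquad i=i(k). \tag{2}$$

**Proof.** We use induction. By (S1) and (2) for the previous step of block $i$, or by $u\in\mathcal S$ if there is none,

$$B_k(f^{k-1}-f^k)_i=A_{ii}f_i^{k-1}-(Nf^{t(k)})_i\ge0.$$

Hence $f^k\le f^{k-1}$. The difference of the two sides of (2) is $C_k(f^{k-1}-f^k)_i\ge0$. Monotonicity and (2) give $f^k\in\mathcal S$. The same argument applies to $e^k$. A second induction shows that the flexible data lie between $f^{t(k)}$ and $e^{s(k)}$, so that $f^k\le\tilde e^k\le e^k$. □

For an infinite schedule, any time scale $T_k\to\infty$ and a positive $u\in\mathcal S$, define the *rate*

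$$r(g)=\liminf_{k\to\infty}\frac{-\log\|g^k\|_\infty}{T_k}.$$

Once the indices of all reads are fixed, each iteration is a nonnegative linear map of $u$. So $r$ is also the worst rate over all starting vectors. Lemma 1 gives $r(e)\le r(\tilde e)\le r(f)$.

## 3. Comparison results

In this section $A$ is symmetric and $\|x\|^2=x\cdot Ax$.

**Theorem 1.** *Let $A$ be a symmetric nonsingular M-matrix and let $0\ne u\in\mathcal S$. For every schedule as in Section 2 and every $m$,*

$$\frac{\|e^m\|}{\|u\|}\le5\left(\frac{\|\tilde e^m\|}{\|u\|}\right)^{1/97}.$$

*Consequently $r(e)\le r(\tilde e)\le97\,r(e)$ on every time scale.*

We cut the schedule at step $m$. A sequence $g^0,\dots,g^m$ is *adapted* if $g^k-g^{k-1}$ is supported on block $i(k)$. Its decrease during a sweep $\sigma$ is denoted by $\Delta_\sigma g$. We need five elementary facts.

**(P1)** If $x\le y$ and $x(p)=y(p)$, then $(Mx)(p)\ge(My)(p)$ for every matrix $M$ with nonpositive off-diagonal entries. In particular, $\mathcal S$ is closed under $\wedge$.

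**(P2)** If $y\le x$ are in $\mathcal S$, then $\|x\|^2-\|y\|^2=\|x-y\|^2+2(x-y)\cdot Ay$, and both terms are nonnegative. So the norm is monotone on $\mathcal S$, and $\sum_\sigma\|\Delta_\sigma g\|^2\le\|g^0\|^2$ for every nonincreasing sequence $g$ in $\mathcal S$.

**(P3)** For any $x,y$, the vector $z=(x-y)_+$ satisfies $z\cdot Ay\le\|x\|^2/4$. Indeed, (P1) gives $z\cdot A(x-y)\ge\|z\|^2$, so $z\cdot Ay\le\|z\|\|x\|-\|z\|^2$.

**(P4)** Every $x\ge0$ has a least majorant $\psi\in\mathcal S$, since its majorants in $\mathcal S$ form a nonempty closed set which is stable under $\wedge$. If $(A\psi)(p)>0$, then $\psi(p)=x(p)$, for otherwise $\psi(p)$ could be lowered.

**(P5)** If $a_{pq}<0$, an element of $\mathcal S$ vanishes at $p$ exactly when it vanishes at $q$. If $N_{pq}>0$, no step changes both entries, so $f^k(p)=0$ forces $u(q)=0$.

We now construct the adjoint iteration. Fix $w\in\mathcal S$. For an adapted sequence $g$, let

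$$\delta^k(g)=B_kg_i^k-C_kg_i^{k-1}-(Ng^{s(k)})_i,\qquad i=i(k),$$

be its defect in the classical iteration. The vector $g^m$ is a linear function of $g^0$ and the defects, with nonnegative coefficients. Since $Aw\ge0$, there are $v^0\in\mathcal S$ and vectors $\beta^k\ge0$, supported on block $i(k)$, such that

$$Aw\cdot g^m=Av^0\cdot g^0+\sum_{k=1}^m\beta^k\cdot\delta^k(g)\quad\text{for every adapted }g. \tag{3}$$

Put $v^k=v^{k-1}+\beta^k$. Taking constant sequences in (3) shows that $v^m=w$.

A *weight* is a sequence $\gamma^k\ge0$ with $\gamma^k$ supported on block $i(k)$. We write $\beta[\,\cdot\,]$ for the weight which keeps $\beta^k(p)$ when the condition in brackets holds at $(k,p)$, and is zero otherwise. For example, the condition $v\le\phi$ means $v^k(p)\le\phi(p)$.

For a sweep $\sigma$ of block $j$ with last step $l$, put $\nu_\sigma=\sum_{k:\,t_j(k)=l}(N\gamma^k)_j$. Define

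$$Q(\gamma)=\sum_\sigma\nu_\sigma\cdot D^{-1}\nu_\sigma,\qquad \mathcal L(g,\gamma)=\sum_k\gamma^k\cdot N(g^{s(k)}-g^{t(k)}).$$

Since $D^{-1}\ge0$, the form $Q$ is monotone and satisfies $Q(\gamma+\gamma')\ge Q(\gamma)+Q(\gamma')$. If $g$ is a nonincreasing adapted sequence in $\mathcal S$, then (S2), the Cauchy–Schwarz inequality and (P2) give

$$\mathcal L(g,\gamma)\le\sum_\sigma\nu_\sigma\cdot\Delta_\sigma g\le\|g^0\|\sqrt{Q(\gamma)}. \tag{4}$$

By (3), we have $Aw\cdot(e^m-f^m)=\mathcal L(f,\beta)$. Applied directly, (4) says nothing once the errors are small. The next three lemmas provide localized versions.

**Lemma 2.** *For every $\phi\in\mathcal S$ we have $Q(\beta[v\le\phi])\le\|\phi\|^2$.*

**Proof.** Fix a block $j$. Let $l_1<l_2<\cdots$ be the last steps of its sweeps, and let $l_0=0$. For an adapted sequence $y$ put

$$y^{[a]}=y^0+\sum_{k:\,t_j(k)\le l_a}(y^k-y^{k-1}).$$

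By (S1), each block of $y^{[a]}$ is a block of a single iterate. We first show that

$$A_{jj}v_j^{l_a}\ge(Nv^{[a]})_j. \tag{5}$$

Take $z\ge0$ supported on block $j$. Let $g^k=z$ until the first step of block $j$ after $l_a$, and $g^k=0$ from that step on, if it exists. The defect is $A_{jj}z$ at the steps $k\le l_a$ of block $j$. It is $-(Nz)_{i(k)}$ at the steps of other blocks with $t_j(k)\le l_a$. At all remaining steps it is nonpositive. So (3) gives $0\le z\cdot(Dv^{l_a}-Nv^{[a]})$, which is (5).

Now let $y^k=v^k\wedge\phi$ and $\gamma^k=y^k-y^{k-1}$. Since $\gamma\ge\beta[v\le\phi]$, it suffices to bound $Q(\gamma)$. Put

$$\eta_a=y_j^{l_a},\qquad \zeta_a=A_{jj}^{-1}(Ny^{[a]})_j.$$

Then $A_{jj}(\eta_a-\zeta_a)\ge0$. This follows from (P1), using (5) at entries where $y=v$ and $\phi\in\mathcal S$ at entries where $y=\phi$. For the $a$th sweep $\sigma$ of block $j$ we also have $\zeta_a-\zeta_{a-1}=A_{jj}^{-1}\nu_\sigma\ge0$.

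Every step preceding $\sigma$ has $t_j(k)\le l_{a-1}$, so $(Ny^{l_a})_j\le A_{jj}\zeta_{a-1}$. The increase of $\|y\|^2$ during $\sigma$ is therefore

$$\begin{aligned}
&(\eta_a-\eta_{a-1})\cdot\big(A_{jj}(\eta_a+\eta_{a-1})-2(Ny^{l_a})_j\big)\\
&\qquad\ge\|\eta_a-\zeta_{a-1}\|^2-\|\eta_{a-1}-\zeta_{a-1}\|^2\\
&\qquad\ge\|\zeta_a-\zeta_{a-1}\|^2+\|\eta_a-\zeta_a\|^2-\|\eta_{a-1}-\zeta_{a-1}\|^2.
\end{aligned}$$

Moreover $0\le A_{jj}(\eta_0-\zeta_0)\le(Ay^0)_j$ and $0\le\eta_0-\zeta_0\le y_j^0$, so $\|\eta_0-\zeta_0\|^2\le y_j^0\cdot(Ay^0)_j$. Summing over $a$ and $j$ yields

$$\|y^m\|^2-\|y^0\|^2\ge Q(\gamma)-\|y^0\|^2.$$

Finally, $\|y^m\|=\|w\wedge\phi\|\le\|\phi\|$. □

For $\tau>0$, let $\psi^\tau$ be the least majorant in $\mathcal S$ of $\max_{0\le k\le m}(f^k\wedge\tau v^k)$. Then $\psi^\tau\le u\wedge\tau w$. As functions of $\tau$, the vector $\psi^\tau$ is nondecreasing and $\psi^\tau/\tau$ is nonincreasing. At every $(k,p)$,

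$$f\ge\tau v\ \Longrightarrow\ v\le\psi^\tau/\tau,\qquad f<\tau v\ \Longrightarrow\ f\le\psi^\tau. \tag{6}$$

**Lemma 3.** *With $\psi=\psi^\tau$ we have*

$$\|\psi\|^2/\tau\le Aw\cdot f^m+\mathcal L(f\wedge\psi,\beta[f<\psi]).$$

**Proof.** Apply (3) to $g=f\wedge\psi$, for which $g^0=\psi$. Let $p$ be in block $i(k)$.

If $f^k(p)\ge\psi(p)$, then (P1) for $B_k$, together with $g\le\psi$, gives $\delta^k(g)(p)\ge(A\psi)(p)$. Otherwise (P1) and $g\le f$ give

$$\delta^k(g)(p)\ge\big(N(f^{t(k)}-g^{s(k)})\big)(p)\ge-\big(N(g^{s(k)}-g^{t(k)})\big)(p).$$

Since $g^m\le f^m$, it follows that

$$Aw\cdot f^m+\mathcal L(g,\beta[f<\psi])\ge A\psi\cdot\bar v,\qquad \bar v=v^0+\sum_k\beta[f\ge\psi]^k.$$

If $(A\psi)(p)>0$, then (P4) provides a $k$ with $f^k(p)\ge\psi(p)$ and $\tau v^k(p)\ge\psi(p)$. As $f$ is nonincreasing, $\bar v(p)\ge v^k(p)\ge\psi(p)/\tau$. □

The last lemma controls the interaction of distant levels. It is needed because a single sweep can reduce an entry by an arbitrarily large factor.

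**Lemma 4.** *Let $\chi,\psi\in\mathcal S$. Let $\gamma$ be a weight with $\sum_k\gamma^k\le\chi$ and $Q(\gamma)\le\|\chi\|^2$, and suppose that $\gamma^k(p)>0$ only if $f^k(p)\le\chi(p)$. Then, for $\lambda\ge2$,*

$$\mathcal L(f\wedge\psi,\gamma)\le6\lambda\|\chi\|^2+\frac{\|\psi\|^2}{2\lambda^2}.$$

**Proof.** Let $k(p)$ be the first $k\ge0$ with $f^k(p)\le\chi(p)$, and put $f^{t(0)}=u$. We claim that

$$\sum_p\chi(p)\,\big(N(f^{t(k(p))}-2\chi)_+\big)(p)\le2\|\chi\|^2, \tag{7}$$

where the sum is over those $p$ for which $k(p)$ exists.

Let $h^{-1}=2\chi$ and $h^k=f^k\wedge2\chi$. If $h^k(p)<h^{k-1}(p)$, then $h^k(p)=f^k(p)$. By (P1) and (2), or by $u\in\mathcal S$ when $k=0$,

$$(Ah^k)(p)\ge\big(N(f^{t(k)}-h^k)\big)(p)\ge\big(N(f^{t(k)}-2\chi)_+\big)(p).$$

For $k\le k(p)$, the right side is at least its value at $k(p)$, by (S1). Up to index $k(p)$ the entry $h(p)$ decreases by at least $\chi(p)$. Since (P2) gives $2\sum_k(h^{k-1}-h^k)\cdot Ah^k\le4\|\chi\|^2$, the claim follows.

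Now put $g=f\wedge\psi$ and write $g=(g\wedge2\lambda\chi)+(g-2\lambda\chi)_+$. By (4), the first part contributes at most $2\lambda\|\chi\|^2$ to $\mathcal L(g,\gamma)$. The second contributes at most

$$\sum\gamma^k(p)\,N_{pq}\,(g^--2\lambda\chi)_+(q).$$

This sum is over the triples $(k,p,q)$ with $\gamma^k(p)>0$ and with $q$ in a block $j$ for which $s_j(k)<t_j(k)$. Each triple determines the sweep $\sigma$ of block $j$ ending at $t_j(k)$. The superscripts $-$ and $+$ denote the iterates just before and just after $\sigma$.

Consider first the triples with $f^-(p)\le\lambda\chi(p)$. Define $k'(p)$ like $k(p)$, with $\lambda\chi$ in place of $\chi$. Then $k'(p)$ precedes $\sigma$, so $g^-(q)\le f^{t(k'(p))}(q)$. Using $\sum_k\gamma^k\le\chi$ and (7) for $\lambda\chi$, we find that these triples contribute at most $2\lambda\|\chi\|^2$.

For the other triples we use

$$(g^--2\lambda\chi)_+\le\lambda(g^+-2\chi)_++z_\sigma,\qquad z_\sigma=(g^--\lambda g^+)_+.$$

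Since $k\ge k(p)$, we have $g^+(q)\le f^{t(k(p))}(q)$. By (7), the first term contributes at most $2\lambda\|\chi\|^2$.

For the second term, fix $(\sigma,p,q)$. The corresponding numbers $\gamma^k(p)$ sum to at most $\chi(p)<f^-(p)/\lambda=f^+(p)/\lambda$. Hence this term contributes at most $\lambda^{-1}\sum_\sigma z_\sigma\cdot Nf^+$.

If $z_\sigma(q)>0$, then $g^+(q)=f^+(q)$, and so $(Nf^+)(q)\le(Df^+)(q)\le(Dg^+)(q)$. Also $z_\sigma=(\Delta_\sigma g-(\lambda-1)g_j^+)_+$ is supported on block $j$. Thus (P3) gives

$$z_\sigma\cdot Nf^+\le z_\sigma\cdot Ag_j^+\le\frac{\|\Delta_\sigma g\|^2}{4(\lambda-1)}.$$

By (P2), the second term contributes at most $\|\psi\|^2/(4\lambda(\lambda-1))\le\|\psi\|^2/(2\lambda^2)$. Adding the four contributions proves the lemma. □

**Proof of Theorem 1.** We may assume $\|u\|=1$ and $e^m\ne0$. Put $Y=\|e^m\|$, choose $w=e^m/Y$, and let

$$Z=Aw\cdot f^m\le Aw\cdot\tilde e^m\le\|\tilde e^m\|.$$

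For $\ell\in\mathbb Z$ and $\tau=2^\ell$ define

$$G_\ell=\|\psi^\tau/\tau\|^2,\qquad H_\ell=Q(\beta[f\ge\tau v]).$$

The sequence $G_\ell$ is nonincreasing. By (6) and Lemma 2, $H_\ell\le G_\ell\le\min(1,4^{-\ell})$.

Fix $\ell$ and write $\psi=\psi^\tau$. We split the weight $\beta[f<\psi]$ in Lemma 3 according to the ratio $f/v$. Pairs $(k,p)$ with $f^k(p)=0$ contribute nothing, by (P5).

(i) *The part $f\ge16\tau v$.* Here $v\le\psi/(16\tau)$. By (4) and Lemma 2, the contribution is at most $\tau G_\ell/16$.

(ii) *The part $2^{-32}\tau v\le f<16\tau v$.* By (4) and the superadditivity of $Q$, the contribution is at most $\tau\sqrt{G_\ell(H_{\ell-32}-H_{\ell+4})}$.

(iii) *The parts $\tau'v\le f<2\tau'v$, where $\tau'=2^{-a-1}\tau$ and $a\ge32$.* Let $\gamma$ be $\tau'$ times this part, and let $\chi=\psi^{2\tau'}$. By (6) and Lemma 2 we have $\sum_k\gamma^k\le\psi^{\tau'}\le\chi$ and $Q(\gamma)\le\|\chi\|^2$, and $f\le\chi$ on the support of $\gamma$. Lemma 4 with $\lambda=2^{2a/3-1}$ bounds the contribution by

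$$2^{a+1}\tau\Big(6\lambda4^{-a}G_{\ell-a}+\frac{G_\ell}{2\lambda^2}\Big)\le10\cdot2^{-a/3}\tau G_{\ell-a}.$$

Dividing by $\tau$ and using $G_\ell\le1$, we obtain

$$G_\ell\le\min(1,2^{-\ell}Z)+\frac{G_\ell}{16}+\sqrt{G_\ell(H_{\ell-32}-H_{\ell+4})}+10\sum_{a\ge32}2^{-a/3}G_{\ell-a}. \tag{8}$$

Let $\kappa=1/48$ and $\Sigma=\sum_\ell2^{\kappa\ell}G_\ell$, which is finite. Multiply (8) by $2^{\kappa\ell}$ and sum over $\ell$. The first term gives at most

$$\Big(\frac1{1-2^{-\kappa}}+\frac1{1-2^{\kappa-1}}\Big)Z^\kappa\le72Z^\kappa.$$

By the Cauchy–Schwarz inequality, a shift of indices and $H_\ell\le G_\ell$, the third term gives at most

$$(2^{32\kappa}-2^{-4\kappa})^{1/2}\,\Sigma\le0.803\,\Sigma.$$

The fourth gives $10\cdot2^{-10}(1-2^{-5/16})^{-1}\Sigma\le0.051\,\Sigma$. Therefore $\Sigma\le72Z^\kappa+0.92\,\Sigma$, that is,

$$\Sigma\le900Z^\kappa. \tag{9}$$

It remains to bound $\Sigma$ from below. Taking $g=e$ in (3) gives $Y=v^0\cdot Au$. We have $v^0\le\psi^\tau/\tau+(v^0-u/\tau)_+$ and $\|v^0\|\le\|w\|=1$. So (P3) yields

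$$Y\le\sqrt{G_\ell}+\tau/4.$$

Choose $\tau=2^\ell\in(Y/2,Y]$. Then $G_\ell\ge9Y^2/16$, and the monotonicity of $G$ gives

$$\Sigma\ge\frac{\tau^\kappa G_\ell}{1-2^{-\kappa}}\ge38\,Y^{2+\kappa}.$$

With (9), we get $Y^{2+\kappa}\le25Z^\kappa$. Since $\kappa/(2+\kappa)=1/97$, this implies $Y\le5Z^{1/97}$. The statement on rates follows by taking logarithms and using the equivalence of norms. □

## 4. Application to particular schedules

We call a schedule *steady* if it has the following three properties.

* Block $i$ begins its sweeps at the times $\theta_i,\theta_i+d_i,\theta_i+2d_i,\dots$, where $0\le\theta_i<d_i$. Ties are broken by block number.
* All sweeps of a block consist of the same inner steps.
* There is no latency: $t_j(k)$ is the last step of block $j$ before $k$.

The sweep times $d_i$ are arbitrary, as on a heterogeneous cluster. For $T_k$ we take the time at which the sweep containing step $k$ begins.

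**Theorem 2.** *Let $A$ be a symmetric nonsingular M-matrix and let the schedule be steady. Then $r(\tilde e)\le5\,r(e)$. If all $d_i$ are equal, then $r(\tilde e)\le3\,r(e)$, and the constant 3 is attained.*

The proof combines a logarithmic substitution as in Moser [13] with the geometric means behind Kingman's convexity theorem [11].

**Proof.** Let $0<\lambda<r(f)$. If all $d_i$ are equal, put $K=3$ and let $\omega_{ij}$ be the constant time from the start of a sweep of block $j$ to the next start of a sweep of block $i$. Otherwise put $K=5$ and $\omega_{ij}=0$. We show that $r(e)\ge\lambda/K$.

A sweep of block $i$ is a map $y\mapsto R_iy+W_i(Nz)_i$ with $R_i,W_i\ge0$ and $R_i+W_iA_{ii}=I$. Define

$$X=\sum_\sigma\exp(\lambda T_\sigma)\,\Delta_\sigma f,$$

where $T_\sigma$ is the starting time of $\sigma$. The series converges, and $X\ge u>0$.

The decrease of $f_i$ in a sweep equals $R_i$ times its previous decrease, plus $W_i\sum_jN_{ij}$ applied to the decreases of the $f_j$ between the two reads. In the first sweep it is at least $W_i\sum_jN_{ij}$ applied to the decreases so far, because $u\in\mathcal S$. Summation gives

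$$X_i\ge\exp(\lambda d_i)R_iX_i+W_i\sum_j\exp(\lambda\omega_{ij})N_{ij}X_j. \tag{10}$$

Next let $E=\operatorname{diag}(\exp(\mu d_i/2)I)$ and $A(\mu)=D-ENE$. We claim that $A(\mu)$ is positive definite for $0\le\mu\le\lambda/2$.

Otherwise, take the first $\mu$ at which it is singular. By the Perron–Frobenius theorem it has a null vector $\psi$ which is positive on one irreducible component of $A$ and zero elsewhere. This component meets two blocks, since $D$ is positive definite. By (P5), all $f^k$ are positive on it. On this component define

$$c_{pq}=-A(\mu)_{pq}\psi(p)\psi(q)\quad(p\ne q),\qquad(\Lambda h)(p)=\sum_{q\ne p}c_{pq}\big(h(p)-h(q)\big).$$

Let $\bar c(p)$ be the sum of the $c_{pq}$ over all $q$ outside the block of $p$. These numbers are not all zero.

Put $h=\log(E\psi/f^k)$, entrywise. For $p$ in block $i$, the inequality $(Af^k)(p)\ge0$ reads

$$\sum_{q\ne p}c_{pq}\ge\sum_{q\ne p}c_{pq}\exp\big(h(p)-h(q)-\mu d_i\mathbf 1_{\{q\notin\text{block }i\}}\big).$$

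Since $\exp x\ge1+x$, we get $(\Lambda h)(p)\le\mu d_i\bar c(p)$. A sweep of block $i$ raises $h$ by a vector $\eta\ge0$ supported on that block. With $h^+$ the new value, it changes $h\cdot\Lambda h$ by

$$2\eta\cdot\Lambda h^+-\eta\cdot\Lambda\eta\le\sum_p\bar c(p)\big(2\mu d_i\eta(p)-\eta(p)^2\big).$$

The mean of $\eta(p)$ over the sweeps of block $i$ has lower limit at least $r(f)d_i>2\mu d_i$. By concavity, the sum of these changes tends to $-\infty$. This contradicts $h\cdot\Lambda h\ge0$ and proves the claim.

Take $\mu=\lambda/2$. Then $A(\mu)$ is a nonsingular M-matrix, so there is $X'>0$ with $DX'\ge NE^2X'$. Consequently

$$X_i'\ge R_iX_i'+W_i\sum_j\exp(\lambda d_j/2)N_{ij}X_j'. \tag{11}$$

Put $y=X^{1/K}(X')^{1-1/K}$, entrywise, and $\lambda'=\lambda/K$. Hölder's inequality applied to (10) and (11) gives

$$y_i\ge\exp(\lambda'd_i)R_iy_i+W_i\sum_j\exp\!\Big(\lambda'\big(\omega_{ij}+\tfrac{K-1}2d_j\big)\Big)N_{ij}y_j.$$

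By (S2), a classical sweep of block $i$ uses a sweep of block $j$ that began at most $\omega_{ij}+\frac{K-1}2d_j$ earlier. Here we regard $u_j$ as the result of fictitious sweeps at negative times. Choose $C$ with $u\le Cy$. By induction, a sweep of block $i$ beginning at time $T$ produces $e_i\le C\exp(-\lambda'T)y_i$. Hence $r(e)\ge\lambda/K$.

For sharpness, take

$$A=\begin{pmatrix}1&-1/2\\-1/2&1\end{pmatrix}$$

with scalar blocks, exact inner steps, $d_1=d_2=1$, $\theta_1=0$ and $\theta_2=1/2$. Let each sweep last until the next sweep of its block begins. Every sweep halves the value it reads. For $\tilde e=f$ this value comes from a sweep begun $1/2$ time unit earlier, and for $e$ from one begun $3/2$ units earlier. Thus $r(f)=3\,r(e)$. □

We finally show that Theorem 1 has no analogue for general M-matrices, even with a constant depending on the number of processors.

**Theorem 3.** *For every integer $K\ge1$ there are a nonsingular M-matrix with two blocks and a periodic schedule with $r(f)\ge K\,r(e)>0$. In this schedule the two processors sweep alternately, there is no latency, and all inner steps are point Jacobi steps.*

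**Proof.** For $a=1,\dots,K$ let $L_a=256^a$ and $M_a=16^{K+1-a}$. Let the list $q_1,\dots,q_P$ consist of $M_1$ copies of $L_1$, then $M_2$ copies of $L_2$, and so on. Put $n=\sum_h(q_h+1)$ and define

$$(Ax)(p)=x(p)-\tfrac12x(p-1),\qquad p\in\mathbb Z/n\mathbb Z.$$

Going round the cycle, assign a *run* of $q_1$ unknowns to block 1, one unknown to block 2, a run of $q_2$ unknowns to block 1, and so on.

The blocks sweep alternately, starting with block 1. Sweeps of block 2 have one step, and those of block 1 have $q_1,\dots,q_P$ steps, repeated periodically. The label $t_j$ marks the latest sweep of the other block, and $s_j$ the one before. Take $u=(1,\dots,1)^T$ and measure time in periods. Each computed entry equals $2^{-\ell}$, where $\ell$ is the length of the chain of updates, running along the cycle, that produced it.

For $f$, one period carries a value once round the cycle. The entries of a vector in $\mathcal S$ differ by a factor of at most $2^n$, so $r(f)=n\log2$.

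A chain for $e$ needs $L_a$ consecutive steps of block 1 to cross a run of length $L_a$. Between two runs it leaves two whole sweeps of block 1 unused. We count the runs of length $L_a$ that it can cross within $P$ consecutive sweeps of block 1.

* At most $\sum_{a'>a}M_{a'}<M_a/15$ crossings use a sweep longer than $L_a$.
* At most $\sum_{a'<a}M_{a'}L_{a'}/L_a<M_a/15$ crossings use only shorter sweeps.
* At most $M_a/3+2$ crossings use a sweep of length $L_a$, since these $M_a$ sweeps form at most two intervals.

The total is less than $M_a$, because $M_a\ge16$. So each of the $K$ groups of runs takes more than one period, and a full turn takes more than $K$ periods. Hence $r(e)\le(n\log2)/K$. Since the delays are bounded, $r(e)>0$. □

**Remark 1.** The best constant in the rate inequality of Theorem 1 lies between 3 and 97, and we do not know its value. All three theorems compare the two methods on the same schedule. They do not account for the cost of additional messages, or for inner stopping tests that would produce different schedules in the two runs.
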